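# Wholesale price drops in Cournot oligopoly with unequal capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage game of Leonardos and Melolidakis, a supplier posts one wholesale price to Cournot retailers who face affine demand and can produce in-house up to a capacity. With two unequal retailers and known demand, the optimal price can fall once as demand rises. We study this effect for $n$ retailers. Under complete information, we determine the exact worst-case factor by which the price can fall, which is $\sqrt n/2+O(1)$. We then construct markets in which it drops $\Omega(n^{4/3})$ times, and prove that it never drops more than $O(n^{3/2}\log^{5/2}n)$ times. For the number of locally optimal pricing regimes, the exponent $3/2$ is exact. The examples persist when demand is uniformly distributed on a short interval. Hence, the known result that larger capacities lower the wholesale price does not extend from identical to unequal retailers, even up to a constant factor.

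## 1 Introduction

Many firms make part of what they sell and buy the rest, so their supplier competes with his customers' own plants. A low wholesale price attracts additional buyers. It also depresses the retail price and leaves the plants of larger firms partly idle. The supplier's best price depends on how many firms respond in each way.

Leonardos and Melolidakis (2016), henceforth LM, model this situation as a two-stage game. With identical retailers, the price rises with known demand. Under demand uncertainty with decreasing mean residual life (DMRL), it weakly falls with capacity. For two unequal retailers, however, LM find a demand level at which the price jumps down. Their analysis of more than two retailers assumes equal capacities.

This leaves open how much monotonicity survives in general. One might hope that price falls are bounded by a constant factor, or that each retailer accounts for a bounded number of them. We show that both statements are false.

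### 1.1 Model summary

We keep the LM game and allow $n$ arbitrary capacities. A *regime* records how many retailers order from the supplier and how many leave capacity idle. There are $n(n+1)/2$ regimes with trade, each with its own candidate price. We follow the supplier's choice among them as demand increases.

### 1.2 Overview of results

The first three results assume complete information.

- **Size.** The worst-case factor by which the price can fall as demand rises is an explicit number $\Lambda_n=\sqrt n/2+O(1)$ (Theorem 1).
- **Number.** Some markets have $\Omega(n^{4/3})$ price drops (Theorem 2). This is the main construction.
- **Upper bound.** The largest possible number of locally optimal regimes is $n^{3/2}$, up to logarithmic factors. This also bounds the number of drops (Theorem 3).
- **Uncertainty.** Under suitable DMRL beliefs, a common increase of unequal capacities can raise the price by a factor of order $\sqrt n$, or raise it $\Omega(n^{4/3})$ separate times (Corollary 1).

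For the number of drops, we do not close the gap between the exponents $4/3$ and $3/2$.

### 1.3 Related work

The closest results are Proposition 3.5 and Corollaries 3.6 and 6.1 of LM. Leonardos, Melolidakis and Koki (2017) show that stochastically larger demand can lower the price charged to identical retailers without capacities. Price responses to demand shifts are studied by Quirmbach (1988) and Baldenius and Reichelstein (2000), and jumps of monopoly optima by Bonanno (1987). We know of no earlier bounds in terms of $n$ on the size or number of drops in the LM game.

Counting changes of an optimizer is a standard question in parametric optimization; see Carstensen (1983) and Eppstein (1998). Here the slopes of the competing value functions are fixed by the Cournot equilibrium, and only $n$ capacities are available to position them.

Our construction borrows the integration of first-order conditions along a curve from screening theory (Mirrlees, 1971). Its cube-root scale is the familiar one for cubic phases, as in Gressman and Xiao (2015). The upper bound adapts the common-neighbor count of Kővári, Sós and Turán (1954), in the spirit of the rectangle argument of Carbery, Christ and Wright (1999).

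### 1.4 Outline

Sections 2 and 3 define and solve the game. Sections 4 and 5 treat the size and number of drops, and Section 6 introduces uncertainty. Sections 7 and 8 conclude. All proofs are in the Appendix.

## 2 The Model

There are $n\ge2$ retailers and one supplier.

1. Retailer $i$ produces at zero cost up to capacity $T_i$, where $0\le T_1\le\dots\le T_n$.
2. The supplier has unit cost $c>0$ and unlimited capacity. At stage 1, he posts a price $w=c+r$ with margin $r\ge0$.
3. At stage 2, the retailers observe $w$ and the demand level $\alpha>0$, and simultaneously choose quantities $Q_i\ge0$. The retail price is $p=\alpha-\sum_iQ_i$.
4. Retailer $i$ orders $(Q_i-T_i)^+$ and earns $pQ_i-w(Q_i-T_i)^+$. The supplier earns $rq$, where $q$ is the total order.

The capacities are common knowledge. Except in Section 6, the supplier knows $\alpha$. Multiplying $\alpha$, $c$ and all capacities by a positive constant multiplies equilibrium prices by that constant. Thus, an example for one value of $c$ gives an example for every $c>0$.

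## 3 Subgame-perfect equilibria with $n$ unequal retailers

### 3.1 The retailers' equilibrium

Define
$$G(p)=p+\sum_i\min\{T_i,p\},\qquad B(x)=\sum_i(x-T_i)^+.$$

**Lemma 1.** *The second stage has a unique equilibrium. With $x=p-w$, it is determined by*
$$Q_i=\min\{T_i,p\}+(x-T_i)^+,\qquad \alpha=G(p)+B(x).$$
*The total order is $q=B(x)$.*

A margin *induces the regime* $e=(k,j)$ if exactly $k\ge1$ capacities are below $x$, exactly $j-1$ are above $p$, and none equals $x$ or $p$. Then $k$ retailers order and $j-1$ have idle capacity. Regimes belong to
$$\mathcal R_n=\{(k,j)\in\mathbb Z^2:k,j\ge1,\ k+j\le n+1\}.$$

### 3.2 The supplier's optimal price

For $e=(k,j)$ with $1\le k\le n$ and $1\le j\le n+1$, put
$$u_j=\sum_{i\le n+1-j}T_i,\qquad v_k=\frac1k\sum_{i\le k}T_i,\qquad a_e=u_j+j(v_k+c),$$
$$h_e=\frac{jk}{j+k},\qquad \phi_e=\frac j{\sqrt{h_e}}=\sqrt{j+\frac{j^2}k},\qquad z(\alpha)=\max_e\frac{\alpha-a_e}{\phi_e}.$$

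**Proposition 1.**

*(a) A margin with positive profit is a local maximizer of the supplier's profit if and only if it induces a regime $(k,j)$ and*
$$p=x+c+B(x)\Big(\frac1k+\frac1j\Big).\tag{1}$$

*(b) Positive profit is possible exactly when $\alpha>\alpha_0:=\min_ea_e$. The optimal margins are then*
$$r=\frac{z(\alpha)}{2\sqrt{h_e}},\tag{2}$$
*where $e$ attains the maximum defining $z(\alpha)$. Such a margin induces $e$.*

The function $z$ is increasing, convex and piecewise affine. In particular, $\phi_e$ cannot increase along optimal regimes as demand rises.

The largest optimal price is affine and increasing in the interior of each affine piece of $z$ above $\alpha_0$. A *drop* is a demand level at which its left limit exceeds its right limit. For $n=2$, the regimes $(1,2),(1,1),(2,1)$ are LM's cases $\Gamma_{31},\Gamma_{21},\Gamma_{11}$. The only drop is the passage from $(1,1)$ to $(2,1)$.

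## 4 How far the wholesale price can fall

Let
$$\Lambda_n=\max\Big\{\sqrt{h_f/h_e}:\ e,f\in\mathcal R_n,\ \phi_f\le\phi_e\Big\}.$$

**Theorem 1.** *Fix $n\ge2$ and $c>0$, and assume complete information.*

*(a) For any capacities, if $w$ and $w'$ are optimal at levels $\alpha$ and $\alpha'$ with $\alpha_0<\alpha<\alpha'$, then $w<\Lambda_nw'$.*

*(b) No smaller constant can replace $\Lambda_n$ in (a).*

*(c) We have $\Lambda_2=2/\sqrt3$ and $\frac12\sqrt{n+3}\le\Lambda_n\le\frac12\sqrt{n+1}+1$.*

For example, with $100$ retailers, an arbitrarily small increase in demand can divide the price by five. The supplier switches from serving one retailer to serving about half of them. The remaining retailers cut their own production to make room for his sales.

## 5 How often the wholesale price can fall

### 5.1 A superlinear number of drops

At a fixed demand level, increasing $q$ raises $x$ and lowers $p$. While the margin is positive, each capacity is crossed at most once, so the supplier's demand curve has at most $n$ pieces with positive sales. Nevertheless, his optimal choice can change far more than $n$ times as demand varies.

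**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. For every sufficiently large $n$ and every $c>0$, some capacity vector admits at least $\gamma n^{4/3}$ demand intervals with disjoint interiors such that, under complete information:*

*(a) the optimal price is unique at both endpoints of each interval;*

*(b) at the right endpoint, the price is strictly lower and three more retailers order.*

Each interval contains a drop. Moreover, the average retailer starts ordering $\Omega(n^{1/3})$ separate times, although demand only increases.

The construction rests on the identity
$$\phi_{(k,j)}^2=(3j-k)+\frac{(j-k)^2}{k}.\tag{3}$$
When $j/k$ is slightly above one, the step $(k,j)\mapsto(k+3,j+1)$ lowers $\phi$ very little. Regimes therefore form long strings with almost equal slopes. We choose the capacities so that every regime in a square of side of order $n^{1/3}$ becomes optimal, one string after another. We then fit order $n^{2/3}$ such squares into one market.

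### 5.2 The number of locally optimal regimes

Call a regime *locally optimal* if, at some demand level, it is induced by a local maximizer with positive profit. Let $L_n$ and $D_n$ be the largest numbers of locally optimal regimes and of drops, respectively, over markets with $n$ retailers.

**Theorem 3.** *Under complete information,*
$$L_n=\Omega(n^{3/2})\qquad\text{and}\qquad D_n\le L_n=O(n^{3/2}\log^{5/2}n).$$

Thus, only a vanishing fraction of the regimes can ever be optimal in a given market. The first-order condition (1) alone cannot improve the exponent $3/2$.

## 6 Effect of capacity on the price under demand uncertainty

Suppose now that the supplier knows only the distribution of $\alpha$ and maximizes expected profit. For two identical retailers and DMRL demand, Corollary 6.1 of LM shows that the price weakly decreases with capacity. We consider the corresponding change for unequal retailers, in which every $T_i$ becomes $T_i+t$.

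**Corollary 1.** *Fix $c>0$. Each of the following occurs for suitable capacities and a suitable uniform, hence DMRL, demand distribution.*

*(a) For any $n\ge2$, increasing $t$ multiplies the optimal price by more than $\frac12\sqrt{n+2}$.*

*(b) For sufficiently large $n$, there are at least $\gamma n^{4/3}$ intervals of $t$ with disjoint interiors, each with a strictly higher optimal price at its right endpoint.*

*All the optimal prices being compared are unique.*

## 7 Discussion & future work

These are worst-case results, and Theorems 1 and 2 use different markets. The first needs at most five capacity values. The second uses finely chosen capacities, and the price falls that it certifies have relative size of order $1/n$. Its conclusions follow from finitely many strict inequalities, so they survive small perturbations of the capacities.

The exact growth of $D_n$ remains open. Improving the upper exponent requires global optimality, which our upper bound does not use. It also remains to determine the largest price increase in Corollary 1(a) over all DMRL distributions.

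## 8 Conclusions

The single price drop of the asymmetric duopoly grows in both size and frequency with the number of retailers. Its worst-case size is asymptotic to $\sqrt n/2$, and its worst-case frequency is superlinear but subquadratic. The monotone comparative statics of the symmetric model therefore need a restriction on capacities, even under DMRL demand.

## Appendix: Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** In equilibrium $p>0$. Otherwise, some retailer sells a positive quantity and gains by reducing it.

Each payoff is strictly concave in the retailer's own quantity. Marginal revenue is $p-Q_i$, and marginal cost is $0$ below $T_i$ and $w$ above it. The equilibrium conditions are therefore $Q_i=p$ if $p\le T_i$, $Q_i=T_i$ if $x\le T_i\le p$, and $Q_i=x$ if $T_i\le x$.

Summing gives $\alpha=G(p)+B(p-w)$. The right side is continuous, strictly increasing, unbounded, and zero at $p=0$. Hence there is exactly one solution. ∎

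**Proof of Proposition 1.** We have
$$G(p)=\min_j(u_j+jp),\qquad B(x)=\max\{0,\max_kk(x-v_k)\}.$$
For $q>0$, the equations $B(x)=q$ and $G(p)=\alpha-q$ give
$$x=\min_k\Big(v_k+\frac qk\Big),\qquad p=\max_j\frac{\alpha-q-u_j}j.$$
The margin $p-x-c$ is continuous and strictly decreasing in $q$. We may thus use $q$ as the decision variable. Wherever profit is positive, it equals
$$\max_e\ q\Big(2r_e-\frac q{h_e}\Big),\qquad r_e=\frac{\alpha-a_e}{2j}.\tag{4}$$

At a local maximum, every parabola attaining (4) also has a local maximum. Hence $r=r_e=q(1/k+1/j)$ for every attaining pair. These pairs form the product of a set of $k$'s and a set of $j$'s, so there can be only one.

A capacity equal to $x$ or $p$ would give two attaining pairs. Thus a regime is induced and (1) holds. Conversely, within a regime, profit is locally one concave parabola, and (1) identifies its vertex. This proves (a).

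Parabola $e$ is positive for some $q>0$ exactly when $r_e>0$. Its maximum is then $h_er_e^2=\frac14((\alpha-a_e)/\phi_e)^2$. Maximizing over $e$ and applying the preceding argument proves (b). ∎

### A.2 Proofs of Section 4

**Proof of Theorem 1.** We begin with (c). The value of $\Lambda_2$ follows by listing the three regimes. For $j=\lfloor n/2\rfloor$, the pair
$$e=(1,j),\qquad f=(n+1-j,j)\tag{5}$$
has $\phi_f<\phi_e$ and
$$\frac{h_f}{h_e}=\frac{(j+1)(n+1-j)}{n+1}\ge\frac{n+3}4>1.$$

Now take a pair attaining $\Lambda_n$, with $f=(k,i)$. Lowering the first coordinate of $e$ raises $\phi_e$ and lowers $h_e$, so $e=(1,j)$ for some $j$. Also $j\le i$, since otherwise $(1,i)$ would be a better choice of $e$.

Since $i>h_f$, we have $2j^2\ge\phi_e^2\ge\phi_f^2>h_f$. Hence
$$\Lambda_n^2=h_f(1+1/j)\le h_f+\sqrt{2h_f}\le(\sqrt{h_f}+1)^2.$$
The bound $h_f\le(n+1)/4$ completes (c).

For (a), let $e$ and $f$ be the regimes induced by $w$ and $w'$. Convexity of $z$ gives $\phi_f\le\phi_e$. Since $z(\alpha)<z(\alpha')$, equation (2) gives $r<\Lambda_nr'$. As $\Lambda_n>1$, also $w<\Lambda_nw'$.

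For (b), take any $e=(1,j)$ and $f=(k,i)$ in $\mathcal R_n$ with $j\le i$, $h_e<h_f$ and $\phi_f\le\phi_e$. Both (5) and a maximizing pair qualify. The tangents to $q\mapsto1/q$ at $\sqrt{h_e}$ and $\sqrt{h_f}$ have slopes $-1/h_e$ and $-1/h_f$. They meet at a point $(s,b)$ with $\sqrt{h_e}<s<\sqrt{h_f}$ and $b>0$.

Put $t=s+c+b$ and $M=(ks+it)/(k+i)$, and choose the following capacities.

| Capacity | $0$ | $s$ | $M$ | $t$ | $t+s$ |
|---|---|---|---|---|---|
| Number of retailers | $1$ | $k-1$ | $n+1-k-i$ | $i-j$ | $j-1$ |

Let $\bar\alpha=G(t)+s$. For $0<q\le s$, we have $x=q$ and $p=t+(s-q)/j$. For $q\ge s$, we have $x=s+(q-s)/k$ and $p=t-(q-s)/i$ until both reach $M$, where the margin is already negative.

Wherever the margin is positive, it is therefore the maximum of the two tangents. The optimal profit is $1$, and exactly the regimes $e$ and $f$ attain it.

Since $\phi_f\le\phi_e$, regime $e$ is optimal just below $\bar\alpha$ and $f$ just above it. They are uniquely optimal there if $\phi_f<\phi_e$. The price ratio approaches
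$$\frac{c+h_e^{-1/2}}{c+h_f^{-1/2}},$$
which tends to $\sqrt{h_f/h_e}$ as $c\to0$. Rescaling restores any prescribed cost. ∎

### A.3 Proofs of Section 5.1

We first show that the two sequences determining the intercepts $a_e$ can be designed freely.

**Lemma 2.** *Let $\mathcal K,\mathcal J$ be finite nonempty sets of positive integers with $\max\mathcal K+\max\mathcal J\le n+1$. Given real numbers $U_j,V_k$, put $A_{(k,j)}=U_j+jV_k$. Suppose that each $e$ in a set $\mathcal Z\subseteq\mathcal K\times\mathcal J$ uniquely minimizes*
$$f\mapsto A_f+\zeta_e\phi_f\qquad(f\in\mathcal K\times\mathcal J)$$
*for some $\zeta_e>0$. Then there is a market with $n$ retailers and positive cost in which every $e\in\mathcal Z$ is induced, at some demand level, by the unique optimal margin $\zeta_e/(2\sqrt{h_e})$.*

**Proof.** On the real line, define
$$\hat G(p)=\min_{j\in\mathcal J}(U_j+jp),\qquad \hat B(x)=\max\{0,\max_{k\in\mathcal K}k(x-V_k)\}.$$
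Consider maximizing $(p-x)\hat B(x)$ subject to
$$\hat G(p)+\hat B(x)=\hat\alpha_e:=A_e+\zeta_e\phi_e.$$
The ratio $(\hat\alpha_e-A_f)/\phi_f$ is uniquely maximized at $f=e$, with value $\zeta_e$. The computation in Proposition 1 therefore gives a unique optimum. At that optimum, $p-x=\zeta_e/(2\sqrt{h_e})$, and $\hat B,\hat G$ are differentiable with slopes equal to the coordinates of $e$.

Write $k_+=\max\mathcal K$, $j_+=\max\mathcal J$ and $j_-=\min\mathcal J$. All slopes are integers, so listing kinks with multiplicity gives
$$\hat B(x)=\sum_{i=1}^{k_+}(x-b_i)^+,\qquad \hat G(p)=\text{const}+j_-p+\sum_{i=1}^{j_+-j_-}\min\{g_i,p\}.$$
Choose $M$ larger than all $|b_i|$ and $|g_i|$, with $\hat G(M)>\max_e\hat\alpha_e$. Take $c=2M$. Use the capacities $b_i+M$ and $g_i+3M$, together with $j_--1$ capacities equal to $4M$. Give all remaining retailers capacity $2M$.

For $x,p\in[-M,M]$ and a constant $C$,
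$$B(x+M)=\hat B(x),\qquad G(p+3M)=\hat G(p)+C.$$
Also, $(p+3M)-(x+M)-c=p-x$. At demand $\hat\alpha_e+C$, the supplier's problem in these shifted coordinates thus agrees with the auxiliary problem on $[-M,M]^2$.

In both problems, positive profit forces $-M<x<p$, and the constraint forces $p<M$. Their optima coincide. ∎

**Proof of Theorem 2.** Fix a sufficiently small absolute constant $\varepsilon>0$, and let $n$ be large in terms of $\varepsilon$. All constants in $O(\cdot)$ are absolute. Set
$$m=\lfloor n/3\rfloor,\qquad N=\lfloor\varepsilon m^{1/3}\rfloor,\qquad \eta=\frac1{10N},\qquad \rho_0=1+\eta.$$
Then $N^3/m\le\varepsilon^3$, $\eta\le\varepsilon$, and $N/m=o(\eta)$.

*Step 1: blocks of regimes.* Treat $k,j$ as real variables on the rectangle $W$ where both $k$ and $j/\rho_0$ lie in $[m,(1+\varepsilon)m]$. Write $\rho=j/k$ and $\psi=\phi^2=j+j^2/k$. On $W$,
$$\rho=1+O(\varepsilon),\qquad\psi=2m(1+O(\varepsilon)),\qquad \partial_k\psi=-\rho^2,\qquad\partial_j\psi=1+2\rho.$$

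For $0\le i<\lfloor\varepsilon m/(100N)\rfloor$, put $\kappa_i=m+100Ni$ and $I_i=[\kappa_i,\kappa_i+N]$. The $i$th *block* is $C_i=I_i\times\rho_0I_i\subseteq W$.

Let $\mathcal K$ and $\mathcal J$ be the sets of integers in $\bigcup I_i$ and $\bigcup\rho_0I_i$. Let $\mathcal Z$ be the set of lattice points in the blocks. Note that $\max\mathcal K+\max\mathcal J\le3m\le n$.

Put $y_i=\psi(\kappa_i,\rho_0\kappa_i)=\rho_0(1+\rho_0)\kappa_i$ and $Y_i=[y_i-5N,y_i+5N]$. The points $y_i$ are at least $200N$ apart, and $|\psi-y_i|\le4N$ on $C_i$.

*Step 2: the intercepts.* Define
$$\theta(y)=\begin{cases}\dfrac{1+\rho_0}{1+2\rho_0},&y\in\bigcup Y_i,\\[2mm] \dfrac12,&\text{otherwise,}\end{cases}\qquad g(y)=m\exp\Big(-\int_{2m}^y\frac{\theta(t)}t\,dt\Big).$$
On $\psi(W)$ we have $g=m(1+O(\varepsilon))$. Choose $\Psi$ with $\Psi'=-g$, and let $H(k,j)=\Psi(\psi(k,j))/j$. The derivative $\partial_kH=jg(\psi)/k^2$ is Lipschitz on $W$. Almost everywhere,
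$$\omega:=\partial_j\partial_kH=\frac{g(\psi)}{k^2}\Big(1-\theta(\psi)\frac{1+2\rho}{1+\rho}\Big).\tag{6}$$

Now set
$$V_k=\int_m^k\partial_kH(s,\rho_0s)\,ds,\qquad U_j=j\big(H(j/\rho_0,j)-V_{j/\rho_0}\big).$$
Two applications of the fundamental theorem of calculus give
$$A_{(k,j)}=\Psi(\psi(k,j))+E(k,j),\qquad E=jF,\qquad F=\int_{j/\rho_0}^k\int_j^{\rho_0s}\omega(s,t)\,dt\,ds.\tag{7}$$
Thus $F$ is the integral of $\omega$ over the triangle with vertices $(k,j)$, $(k,\rho_0k)$ and $(j/\rho_0,j)$. This holds on both sides of the ray $j=\rho_0k$, because the two integrals reverse direction together.

*Step 3: $E$ is small on the blocks.* On $C_i$, the function $\theta(\psi)$ is constant, and the bracket in (6) vanishes at $\rho=\rho_0$. Since $|\rho-\rho_0|=O(N/m)$ there, we have $\omega=O(N/m^2)$ and $\nabla\omega=O(1/m^2)$.

The triangle of a point of $C_i$ lies in $C_i$, and
$$\partial_kF=\int_j^{\rho_0k}\omega(k,t)\,dt,\qquad \partial_jF=-\int_{j/\rho_0}^k\omega(s,j)\,ds.$$
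Derivatives of $F$ of order $l=0,1,2$ are consequently $O(N^{3-l}/m^2)$. On every block, this gives
$$E=O(\varepsilon^3),\qquad\nabla E=O(\varepsilon^3/N),\qquad\nabla^2E=O(\varepsilon^3/N^2).\tag{8}$$

*Step 4: $E$ is large at the other pairs.* Let $(k,j)\in(\mathcal K\times\mathcal J)\setminus\mathcal Z$. Then $d=|k-j/\rho_0|\ge99N$, and the triangle has area $\rho_0d^2/2$. By (6), $m\omega=O(\varepsilon)$ where $\psi\in\bigcup Y_i$, and $m\omega=\frac14+O(\varepsilon)$ elsewhere.

A vertical segment of the triangle has length at most $\rho_0d$, and $2\le\partial_j\psi\le4$ along it. Its image under $\psi$ meets at most $4\rho_0d/(200N)+2$ of the intervals $Y_i$. Each accounts for length at most $5N$ on the segment. The part of the triangle where $\psi\in\bigcup Y_i$ therefore has area at most
$$\frac{\rho_0d^2}{10}+10Nd<\frac{\rho_0d^2}4.$$
This is less than half the triangle. Hence
$$E(k,j)\ge\Big(\frac18-O(\varepsilon)\Big)\frac{d^2}2\ge1.\tag{9}$$

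*Step 5: strings.* A *string* consists of the lattice points of one block with a common value of $3j-k$. Its consecutive points differ by $(3,1)$.

On a block, $\rho-1=(1+o(1))\eta$. The last term of (3) has gradient $(1-\rho^2,\,2\rho-2)$, so it varies by at most $(4+o(1))\eta N<\frac12$ on the block. It follows that $\psi$ varies by less than $\frac12$ within a string. Its values on different strings, in the same block or not, differ by more than $\frac12$.

Along a segment $e+s(3,1)$ within a block,
$$\frac{d\psi}{ds}=-(3\rho+1)(\rho-1)\in[-5\eta,-3\eta],\qquad \frac{d^2\psi}{ds^2}=O(1/m).\tag{10}$$

*Step 6: every point of $\mathcal Z$ is a unique minimizer.* Fix $e\in\mathcal Z\cap C_i$ and write $y=\psi(e)$. For $f\in W$, let
$$\xi=\xi(f)=2\sqrt y\,(\phi_f-\phi_e)=(1+O(\varepsilon))(\psi(f)-y).$$
Regard $\Psi(\psi(f))$ as a function $\Phi(\xi)$. Since $d\psi/d\xi=\sqrt{\psi/y}$, it is continuously differentiable, with
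$$\Phi'(0)=-g(y),\qquad \Phi''=\Big(\theta(\psi)-\frac12\Big)\frac{g(\psi)}y\ge0$$
away from finitely many points. If $|\xi|\le1$, then $\psi\in Y_i$ and $\Phi''=\frac1{12}+O(\varepsilon)\ge\frac1{16}$. Convexity gives
$$\Phi(\xi)-\Phi(0)+g(y)\xi\ge\tfrac1{32}\min\{\xi^2,|\xi|\}.\tag{11}$$

Let $\tau$ be the derivative of $E$ divided by that of $\xi$, both taken at $e$ in direction $(3,1)$. By (8) and (10), $\tau=O(\varepsilon^3)$. Put $\zeta_e=2\sqrt y\,(g(y)-\tau)>0$. By (7),
$$(A_f+\zeta_e\phi_f)-(A_e+\zeta_e\phi_e)=\big[\Phi(\xi)-\Phi(0)+g(y)\xi\big]+\big[E(f)-E(e)-\tau\xi\big].\tag{12}$$
By Step 5, the following cases cover every $f\ne e$ in $\mathcal K\times\mathcal J$.

- **$f=e+s(3,1)$ is in the string of $e$.** Then $|s|/(4N)\le|\xi|\le1$. As a function of $s$, the second bracket vanishes at zero together with its derivative. By (8) and (10), its second derivative is $O(\varepsilon^3/N^2)$. That bracket is therefore $O(\varepsilon^3\xi^2)$, while the first is at least $\xi^2/32$.
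- **$|\xi|\ge1/3$.** By (8) and (9), the second bracket is at least $-O(\varepsilon^3)|\xi|$. The first is at least $|\xi|/96$.
- **$f\notin\mathcal Z$ and $|\xi|<1/3$.** The second bracket is at least $1-O(\varepsilon^3)$, and the first is nonnegative.

For small $\varepsilon$, expression (12) is positive in all three cases. Lemma 2 applies.

*Step 7: counting the falls.* In the resulting market, each $e=(k,j)\in\mathcal Z$ is uniquely optimal at some level $\alpha_e$, with margin
$$\frac{\zeta_e}{2\sqrt{h_e}}=\frac{y\,(g(y)-\tau)}j.$$
Suppose that $f=e+(3,1)$ lies in the same block. Passing from $e$ to $f$ multiplies the numerator by $1+O((\eta+\varepsilon^3)/m)$. It multiplies the denominator by at least $1+1/(2m)$. The margin strictly falls, and three more retailers order.

By convexity of $z$, the levels $\alpha_e$ are ordered oppositely to the values $\psi(e)$. By Step 5, $\psi(f)<\psi(e)$, and no point of $\mathcal Z$ has a value between them. Hence $\alpha_e<\alpha_f$, and the intervals $[\alpha_e,\alpha_f]$ have disjoint interiors. Their number is at least
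$$(N-2)(N-1)\Big\lfloor\frac{\varepsilon m}{100N}\Big\rfloor\ge\gamma n^{4/3}.$$
Rescaling gives the prescribed cost. ∎

### A.4 Proofs of Section 5.2

Fix a market. For each locally optimal regime $e=(k_e,j_e)$, choose values $x_e,p_e$ that induce it and satisfy (1). Put $q_e=B(x_e)>0$.

Restrict attention to a box $K\le k<2K$, $J\le j<2J$. Write $\mu=\min\{J,K\}$ and $\nu=\max\{J,K\}$. The definitions give
$$q_e\le q_f\ \Longrightarrow\ k_e\le k_f,\quad0\le x_f-x_e\le\frac{q_f-q_e}K,\tag{13}$$
$$p_e\le p_f\ \Longrightarrow\ j_e\ge j_f.\tag{14}$$
The *span* of a set of regimes is $\log(k_{\max}/k_{\min})+\log(j_{\max}/j_{\min})$. Within a box, it is less than $2$.

**Lemma 3.** *Let $1/\mu\le\ell\le2$. Suppose that a set of locally optimal regimes in the box has span at most $\ell$, and that its values $\log q_e$ lie in an interval of length $\ell$. Then it has $O(\ell\nu^{3/2}\sqrt{\log(2\nu)})$ elements.*

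**Proof.** Rescale so that $\min q_e=1$. The values $q_e$ are then bounded and range over an interval of length $O(\ell)$. By (1) and (13), the values $p_e$ range over an interval of length $O(\ell/\mu)$. Give each regime the labels
$$s=\lfloor\mu(q_e+\log k_e)\rfloor,\qquad t=\lfloor\mu(\mu p_e-\log j_e)\rfloor.$$
Each label lies in a range of $V=O(\mu\ell)$ consecutive integers.

By (13) and (14), the two summands in each label move in the same direction. Thus, among regimes with the same $s$, both $q$ and $\log k$ vary by at most $1/\mu$, and $x$ varies by at most $\mu^{-2}$. Among those with the same $t$, $p$ varies by at most $\mu^{-2}$ and $\log j$ by at most $1/\mu$. Each pair of labels therefore belongs to $O(JK/\mu^2)=O(\nu/\mu)$ regimes.

Form a bipartite graph whose edges are the label pairs that occur. For each label, take representative values $(q_s,x_s,k_s)$ or $(p_t,j_t)$ from a regime carrying it. On every edge, (1) gives
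$$p_t=x_s+c+\frac{q_s}{k_s}+\frac{q_s}{j_t}+O(\mu^{-2}).\tag{15}$$

Suppose that $s\ne s'$ have a common neighbor $t$. Put $d=|s-s'|$ and $\Delta=|q_s-q_{s'}|+1/\mu$. Subtracting their equations (15) and using (13) gives $|1/k_s-1/k_{s'}|=O(\Delta/\mu)$. Consequently,
$$d\le1+\mu|q_s-q_{s'}|+\mu|\log(k_s/k_{s'})|=O(K\Delta).$$

If $t'$ is another common neighbor, put $\beta=|1/j_t-1/j_{t'}|\le1/\mu$. The alternating sum of the four equations (15) gives $|q_s-q_{s'}|\beta=O(\mu^{-2})$. Hence $\Delta\beta=O(\mu^{-2})$ and $\beta=O(K/(\mu^2d))$.

We also have $|p_t-p_{t'}|=O(\beta+\mu^{-2})$ and $|\log(j_t/j_{t'})|=O(J\beta)$. Since $d=O(\mu)$, it follows that
$$|t-t'|=O(1+\mu J\beta)=O(\nu/d).$$
Thus $s$ and $s'$ have $O(\nu/d)$ common neighbors. Summing over pairs gives
$$\sum_t\binom{\deg t}2=O(V\nu\log(2\nu)).$$
By Cauchy–Schwarz, the graph has $O(V\sqrt{\nu\log(2\nu)})$ edges. Multiplying by $O(\nu/\mu)$ proves the lemma. ∎

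**Proof of Theorem 3.** Different affine pieces of $z$ above $\alpha_0$ have different optimal regimes. Drops occur only between pieces, so $D_n\le L_n$.

*Upper bound.* In a fixed box, let $S(\ell)$ be the largest size of a set of locally optimal regimes with span at most $\ell$. In such a set, $\log(1/k+1/j)$ varies by at most $\ell$. By (1), (13) and (14),
$$\log q_f>\log q_e+\ell\quad\Longrightarrow\quad p_f>p_e,\quad k_f\ge k_e,\quad j_f\le j_e.\tag{16}$$

Sort the set by $q$. If its span exceeds $\ell/2$, let $e_0$ be the first element at which the initial segment has span greater than $\ell/2$. Split the set into three parts:

1. the elements preceding $e_0$;
2. the elements from $e_0$ onward with $\log q\le\log q_{e_0}+\ell$;
3. the remaining elements.

The first part has span at most $\ell/2$. By (16), the spans of the third part and of the initial segment ending at $e_0$ sum to at most $\ell$. The third part therefore also has span at most $\ell/2$. Applying Lemma 3 to the second part gives
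$$S(\ell)\le2S(\ell/2)+O\big(\ell\nu^{3/2}\sqrt{\log(2\nu)}\big)\qquad(1/\mu\le\ell\le2).$$
For $\ell<1/\mu$, counting lattice points gives $S(\ell)=O(\nu/\mu)$. Iteration yields $S(2)=O(\nu^{3/2}\log^{3/2}(2\nu))$. Summing over powers of two $J,K\le n$ gives $L_n=O(n^{3/2}\log^{5/2}n)$.

*Lower bound.* Let $K\ge2$ and $J=16K^2$, with $2K+2J\le n$. Set $T_1=\dots=T_{K-1}=0$, $T_K=1/(K-1)$ and $q_K=1$. For $K\le k<2K$, define
$$q_{k+1}=\frac{2k+2}{2k+1}q_k,\qquad T_{k+1}=T_k+\frac{q_{k+1}-q_k}k.$$
Then $1\le q_k\le k/K\le2$. Substitution shows that $T_k+q_k/k$ has a constant value $M$ for $K\le k\le2K$.

Add $J+1$ distinct capacities in $(c+M+2/J,\ c+M+4/J)$ and $J-1$ capacities equal to $c+M+1$. Give the remaining retailers capacity $M$. All added capacities exceed $T_{2K}$, so $B(T_k)=q_k$.

Fix $K\le k<2K$ and $J<j\le2J$. As $x$ runs from $T_k$ to $T_{k+1}$, the right side of (1) increases continuously from at most $c+M+2/J$ to more than
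$$c+M+\frac{q_{k+1}}{k(k+1)}\ge c+M+\frac4J.$$
It therefore passes through the open gap in which exactly $j-1$ capacities exceed $p$. At $\alpha=G(p)+B(x)$, Proposition 1 shows that $(k,j)$ is locally optimal.

There are $KJ=16K^3$ such regimes. Taking $K$ as large as possible gives $L_n=\Omega(n^{3/2})$. ∎

### A.5 Proofs of Section 6

**Proof of Corollary 1.** By Lemma 1, adding $t$ to every capacity and $(n+1)t$ to demand raises both $x$ and $p$ by $t$ and leaves orders unchanged. Increasing all capacities by $t$ thus has the same effect on orders as lowering demand by $(n+1)t$, provided that demand remains positive.

Suppose that $r$ is the unique optimal margin at a known level $\alpha>\alpha_0$. Replace that level by the uniform distribution on $[\alpha-\sigma,\alpha+\sigma]$. As $\sigma\to0$, expected profit converges uniformly to deterministic profit on a bounded interval containing all profitable margins. All its maximizers therefore approach $r$.

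By Proposition 1, the regime is constant near $(\alpha,r)$, so orders are affine in demand there. For small $\sigma$, expected and deterministic profit coincide on a fixed neighborhood of $r$. Hence $r$ remains the unique optimum.

For (a), use the two demand levels obtained from the pair (5) in the proof of Theorem 1. For (b), use the endpoints in Theorem 2. Center the uniform distribution at the largest selected level $\bar\alpha$, with $\sigma$ small enough for all selected levels. The capacity increments $t=(\bar\alpha-\alpha)/(n+1)$ reproduce their optimal prices in reverse order. ∎
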